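# Deterministic Online Convex Optimization with Simultaneous Multi-point Bandit Feedback: A Threshold at $2^{d/2}$ Points, up to Polynomial Factors

Claude

*Autonomous unpublished manuscript*

***Abstract*— We study online convex optimization in $\mathbb{R}^d$ with Lipschitz losses, where in each round the learner commits to $k$ points and then observes the exact loss at each of them. Two random points are known to give sublinear regret, and $d+1$ deterministic points do so if the losses are smooth. We show that without smoothness, the number of points needed by a deterministic learner is $2^{d/2}$, up to a factor polynomial in $d$. The same threshold holds for randomized learners whose points are seen by the adversary. If $k\le 2^{d/2}/3$, the regret is linear in the horizon $T$, even for strongly convex losses on a Euclidean ball. If $k\ge \mathrm{poly}(d)\,2^{d/2}$ and the feasible set contains a known ball, then the regret bounds of deterministic first-order algorithms, including projection-free ones, are recovered up to an additive term of order $\mathrm{poly}(d)\log T$. This number of points does not depend on $T$. The upper bound concerns the number of function values only, and the learner that attains it is not computationally efficient.**

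## I. INTRODUCTION

The basic guarantees of online convex optimization are deterministic. Online gradient descent has regret $O(\sqrt T)$ on every sequence of convex Lipschitz losses [28], and $O(\log T)$ if the losses are strongly convex [14]. When projections are too expensive, the online Frank-Wolfe method attains $O(T^{3/4})$ with one linear optimization per round [15], [13], which is the best dimension-free rate for that budget [2], [27]. Faster rates are available on strongly convex sets [26], [20]. A deterministic guarantee remains valid when each loss is chosen in response to the current decision, as happens in games and in robust optimization.

These methods need one subgradient per round, whereas in the bandit setting only function values are available [10]. Agarwal, Dekel and Xiao [1] introduced the multi-point model and gave two ways of replacing the subgradient. The first evaluates the loss at two points along a random direction. It applies to nonsmooth losses and, as later work showed, has optimal rates [9], [23], but the direction must be hidden from the adversary. The second takes finite differences at $d+1$ points. It is deterministic and withstands a *completely adaptive* adversary, who sees the points before choosing the loss, but it requires smoothness.

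Ding and Lavaei [8] combined both estimators with projection-free methods and argued that problem structure can make up for missing gradients. They considered strong convexity of the set, strong convexity of the losses, and smoothness of the losses. A deterministic estimator appears only in the last case. For nonsmooth functions, the deterministic results known to us are offline and use other kinds of access. A convex function can be minimized with $\tilde O(d^2)$ sequentially chosen values [21], and Kerger [18] recently proved this nearly optimal with a volume-based resisting oracle. In the plane, four exact directional derivatives determine a subgradient [19]. None of these results answers the following question: *How many simultaneous function values per round are needed to recover the deterministic guarantees of the full-information setting when the losses are not smooth?*

We show that the answer is $2^{d/2}$, up to a polynomial factor. For $L$-Lipschitz losses on a ball of radius $R$, Theorem 1 forces the regret

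$$\Big(\tfrac{2d}{d+1}(2k^2)^{-1/d}-1\Big)LRT$$

on every deterministic learner, and on every randomized learner facing a completely adaptive adversary. If $k$ is subexponential in $d$, this is $(1-o(1))LRT$, while staying at the center of the ball already guarantees $LRT$. The regret remains linear for all $k\le 2^{d/2}/3$, also for strongly convex losses. Thus, of the three structures in [8], only smoothness allows polynomially many deterministic queries.

Conversely, Theorem 2 shows that on any convex body containing a known ball, $\mathrm{poly}(d)\,2^{d/2}$ points recover the regret bound of a deterministic first-order method up to an additive $\mathrm{poly}(d)\log T$. The learner does not try to compute an accurate subgradient in each round. It keeps weights on the possible comparators and arranges its queries so that the linearization error is favorable on weighted average. The existence of such an arrangement is our main technical result. Its proof is nonconstructive.

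**Notation.** Let $\mathcal B$ be the closed Euclidean unit ball of $\mathbb R^d$, where $d\ge2$, and let $\|\cdot\|$ be the Euclidean norm. The uniform distribution on a convex body $\Omega$ is $U_\Omega$. For a finite measure $p$, we write $p[\chi]=\int\chi\,dp$, denote its mass by $|p|$, and set $\bar p=\int \zeta\,dp(\zeta)$, without normalization. Inequalities between measures are setwise. Logarithms are natural, and $T\ge 2$.

## II. PRELIMINARIES

In round $t$, the learner selects $y_{t,1},\dots,y_{t,k}\in\mathcal K$ and then observes the exact values $f_t(y_{t,1}),\dots,f_t(y_{t,k})$. As in the algorithms of [1] and [8], all $k$ points are selected before any value of $f_t$ is seen. The horizon is known, and the regret is

$$\mathcal R_T=\frac1k\sum_{t=1}^T\sum_{i=1}^k f_t(y_{t,i})-\min_{x\in\mathcal K}\sum_{t=1}^T f_t(x).$$

A completely adaptive adversary chooses $f_t$ after seeing the points of round $t$. Against a deterministic learner, it is no stronger than an oblivious adversary.

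**Assumption 1.** *The set $\mathcal K$ is convex and compact, and $r\mathcal B\subseteq\mathcal K\subseteq R\mathcal B$ for known $r,R>0$.*

**Assumption 2.** *Each $f_t$ is $L$-Lipschitz and $\lambda$-strongly convex on $\mathcal K$, for known $L>0$ and $\lambda\ge0$. The value $\lambda=0$ means that $f_t$ is convex.*

We put $G=L+2\lambda R$.

### A. First-order algorithms

**Definition 1.** *A first-order algorithm with bound $B_T$ is a deterministic rule that selects $x_t\in\mathcal K$ from $g_1,\dots,g_{t-1}$ and satisfies*

$$\sum_{t=1}^T\Big(\langle g_t,x_t-u\rangle-\frac\lambda2\|x_t-u\|^2\Big)\le B_T$$

*for all $g_1,\dots,g_T\in G\mathcal B$ and all $u\in\mathcal K$.*

The following examples come from running known methods on the losses $\langle g_t,x\rangle+\frac\lambda2\|x-x_t\|^2$.

**Lemma 1** ([28], [14], [13], [26])**.** *With projections, one can take $B_T=O(GR\sqrt T)$ for $\lambda=0$ and $B_T=O(G^2\lambda^{-1}\log T)$ for $\lambda>0$. With one linear optimization over $\mathcal K$ per round, one can take $B_T=O(GRT^{3/4})$. If $\mathcal K$ is strongly convex, the last bound improves to $O(T^{2/3})$ for $\lambda=0$ and to $O(\sqrt T)$ for $\lambda>0$, with constants depending on $G$, $R$, $\lambda$ and the curvature of $\mathcal K$.*

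### B. Subgradients consistent with function values

Given points $y_1,\dots,y_k$ and values $a_1,\dots,a_k$, define

$$\mathcal V_i=\{v\in G\mathcal B:\ a_j\ge a_i+\langle v,y_j-y_i\rangle\ \text{for all } j\},\tag{1}$$

$$\hat f(x)=\max_{v\in G\mathcal B}\ \min_j\ \big(a_j+\langle v,x-y_j\rangle\big).\tag{2}$$

**Lemma 2.** *Suppose that $a_i=f(y_i)$ for a convex $G$-Lipschitz function $f$ on $\mathcal K$. Then $\mathcal V_i$ contains a subgradient of $f$ at $y_i$. Moreover, $\hat f$ is convex and $G$-Lipschitz on $\mathbb R^d$, $\hat f(y_i)=a_i$, and $\mathcal V_i\subseteq\partial\hat f(y_i)$.*

*Proof.* The function $f$ has a subgradient of norm at most $G$ at $y_i$, and this vector lies in $\mathcal V_i$. For fixed $v$, the minimum in (2) is an affine function of $x$ with slope $v$, so $\hat f$ is convex and $G$-Lipschitz. Taking $j=i$ gives $\hat f(y_i)\le a_i$. For $v\in\mathcal V_i$, the minimum is attained at $j=i$, so $\hat f(x)\ge a_i+\langle v,x-y_i\rangle$. □

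### C. Facts about convex bodies

**Lemma 3** ([22], [17])**.** *Let $\Omega\subset\mathbb R^d$ be a convex body, and let $z$ and $\Sigma$ be the mean and covariance of $U_\Omega$.*

1. *$-(\Omega-z)\subseteq d(\Omega-z)$, and hence $\Omega-\Omega\subseteq(d+1)(\Omega-z)$.*
2. *$\Omega-z\subseteq(d+1)\Sigma^{1/2}\mathcal B$.*
3. *Some sequence of successive Steiner symmetrizations of $\Omega$ converges in the Hausdorff metric to the centered ball of the same volume.*

We also use the Brunn–Minkowski inequality in the form $\mathrm{vol}(\mathcal X)\,\mathrm{vol}(\mathcal Y)\le\mathrm{vol}\big(\frac{\mathcal X+\mathcal Y}2\big)^2$ for compact convex sets [22].

## III. LINEAR REGRET BELOW THE THRESHOLD

This section proves the lower bound. Define

$$c_{d,k}=\frac{2d}{d+1}\,(2k^2)^{-1/d}-1 .$$

**Theorem 1.** *Let $\mathcal K=R\mathcal B$. For every learner with $k$ simultaneous queries and every $T$, there is a completely adaptive adversary with convex $L$-Lipschitz losses such that*

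$$\mathbb E[\mathcal R_T]\ge c_{d,k}\,LRT .$$

*If $c_{d,k}>0$ and $\lambda>0$, there is also such an adversary with $\lambda$-strongly convex, $(L+\lambda R)$-Lipschitz losses and*

$$\mathbb E[\mathcal R_T]\ge\tfrac12\,c_{d,k}L\,\min\{R,\ c_{d,k}L/\lambda\}\,T .$$

*For a deterministic learner, each bound holds for a loss sequence fixed in advance. Furthermore, $c_{d,k}\ge1-\frac{2+2\log(2k^2)}{d}$ for all $k$, and $c_{d,k}\ge\frac1{2(d+1)}$ for $k\le2^{d/2}/3$.*

The adversary will report values that leave a large set of possible subgradients at every queried point. We need two lemmas. The first is a form of the power diagram theorem of [4].

**Lemma 4.** *Let $y_1,\dots,y_n$ be distinct points and let $\mathcal H$ be a convex body. There are numbers $a_1,\dots,a_n$ such that each of the sets*

$$\mathcal W_i=\{v\in\mathcal H:\ a_j\ge a_i+\langle v,y_j-y_i\rangle\ \text{for all }j\}$$

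*has volume $\mathrm{vol}(\mathcal H)/n$.*

*Proof.* Consider the convex function

$$\Phi(a)=\mathbb E_{v\sim U_{\mathcal H}}\max_i\big(\langle v,y_i\rangle-a_i\big)+\frac1n\sum_i a_i .$$

It is unchanged when a constant is added to all $a_i$, and it is at least $\frac1n\sum_i a_i-\min_i a_i$ minus a constant. Hence it has a minimizer. The maximum is attained at $i$ exactly when $v\in\mathcal W_i$, and ties have probability zero. Thus $\partial\Phi/\partial a_i=1/n-U_{\mathcal H}(\mathcal W_i)$, which vanishes at the minimizer. □

The second lemma uses the midpoint argument for concentration of measure from [3].

**Lemma 5.** *Let $\mathcal W_1,\dots,\mathcal W_n\subseteq\mathcal B$ be compact convex sets of volume at least $\mathrm{vol}(\mathcal B)/(2k)$, where $n\le k$. Then*

$$\mathbb E_{u\sim U_{\mathcal B}}\Big[\min_i\max_{v\in\mathcal W_i}\langle v,u\rangle\Big]\ge c_{d,k}.$$

*Proof.* Fix $s\in[0,1]$, and let $\mathcal X_i$ be the set of $u\in\mathcal B$ such that $\langle v,u\rangle\le2s-1$ for all $v\in\mathcal W_i$. For such $u$ and $v$ we have $\|(u+v)/2\|^2\le s$. The Brunn–Minkowski inequality gives $U_{\mathcal B}(\mathcal X_i)\,U_{\mathcal B}(\mathcal W_i)\le s^d$, so $U_{\mathcal B}(\mathcal X_i)\le2ks^d$.

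Write the random variable in the statement as $2\Theta-1$, where $\Theta\in[0,1]$. A union bound gives $\mathbb P(\Theta\le s)\le2k^2s^d$. With $s_0=(2k^2)^{-1/d}$, it follows that

$$\mathbb E[\Theta]\ge\int_0^{s_0}\big(1-(s/s_0)^d\big)\,ds=\frac{d}{d+1}\,s_0 .\qquad\square$$

*Proof of Theorem 1.* The adversary draws $u\sim U_{\mathcal B}$ once and keeps it secret. In a given round, let $y_1,\dots,y_n$ be the distinct queried points, and let $y_{\rm av}$ be the average of all $k$ queries. Apply Lemma 4 to

$$\mathcal H=\{v\in\mathcal B:\langle v,y_{\rm av}\rangle\ge0\},$$

taking for $a$ the minimizer of $\Phi$ of least norm. Each $\mathcal W_i$ has volume at least $\mathrm{vol}(\mathcal B)/(2k)$. Let $v_i$ maximize $\langle v,u\rangle$ over $\mathcal W_i$, and choose the loss

$$f(x)=L\max_i\big(a_i+\langle v_i,x-y_i\rangle\big).$$

This function is convex and $L$-Lipschitz, and $f(y_j)=La_j$ by the definition of $\mathcal W_i$. The observed values therefore depend only on the queried points. By induction, the queries and the sets $\mathcal W_i$ of all rounds are independent of $u$.

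Let $a_{\rm av}$ be the average of the $a_j$ over the $k$ queries. Averaging the inequalities that define $\mathcal W_i$ gives $a_{\rm av}\ge a_i+\langle v_i,y_{\rm av}-y_i\rangle\ge a_i-\langle v_i,y_i\rangle$. Hence, for $0<\rho\le R$,

$$La_{\rm av}-f(-\rho u)\ge L\rho\,\min_i\langle v_i,u\rangle .$$

By Lemma 5, the expected regret of the round against the comparator $-\rho u$ is at least $c_{d,k}L\rho$. Taking $\rho=R$ proves the first bound.

Adding $\frac\lambda2\|x\|^2$ to each loss reveals nothing about $u$ and lowers the regret of a round against $-\rho u$ by at most $\lambda\rho^2/2$. Taking $\rho=\min\{R,c_{d,k}L/\lambda\}$ proves the second bound.

For a deterministic learner the queries form a fixed sequence, and it suffices to fix a value of $u$ that does at least as well as the average.

Finally, $\frac d{d+1}\ge e^{-1/d}$ and $e^{-x}\ge1-x$ give the first estimate of $c_{d,k}$. If $k\le2^{d/2}/3$, then $c_{d,k}\ge\frac d{d+1}(9/2)^{1/d}-1\ge\frac{d+3/2}{d+1}-1$. □

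**Remark 1.** Differentiability alone does not help. At an arbitrarily small cost in the bound, each $v_i$ can be taken in the interior of $\mathcal W_i$. Then $f$ is affine near every queried point. Convolution with a sufficiently narrow symmetric mollifier makes $f$ infinitely differentiable and preserves the observed values. What the finite-difference estimator of [1], [8] needs is a uniform bound on the smoothness constant.

**Remark 2.** With such a bound, the threshold is exactly $d+1$. Sufficiency is proved in [1]. If $k\le d$, the queries lie on a hyperplane $\langle v,x\rangle=b$ with $\|v\|=1$. The adversary plays $\pm L(\langle v,x\rangle-b)$, with the sign that makes the loss nonpositive at $Ru$. All observed values are zero, and each round contributes at least $LR\,\mathbb E|\langle v,u\rangle|\ge LR/(d+2)$.

## IV. FULL-INFORMATION REGRET BOUNDS ABOVE THE THRESHOLD

We now describe a deterministic learner whose number of queries matches Theorem 1 up to a polynomial factor.

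### A. Algorithm and regret bound

Let $\mathcal C$ be the set of convex $1$-Lipschitz functions $F:\mathbb R^d\to[0,\infty)$ with $F(0)=0$. For a finite set $\Lambda\subset\mathbb R^d$ and $F\in\mathcal C$, define

$$\varphi_{\Lambda,F}(x)=\sup_{y\in\Lambda,\ s>0}\frac{F(y)-F(y-sx)}{s}.$$

This function is positively homogeneous, $1$-Lipschitz, and zero at the origin. For any choice of subgradients $v_y\in\partial F(y)$,

$$\max_{y\in\Lambda}\langle v_y,x\rangle\ge\varphi_{\Lambda,F}(x).\tag{3}$$

Thus $\varphi_{\Lambda,F}(x)$ is a slope in the direction $x$ that is guaranteed whichever subgradients are the true ones. Set $\gamma=2^{-12}d^{-7}$.

**Definition 2.** *Let $\mu$ be a finitely supported distribution on $\mathcal B$, and let $\eta>0$. A finite set $\Lambda\ni0$ is a $(\mu,\eta)$-pattern if*

$$\mu[\varphi_{\Lambda,F}]\ \ge\ \gamma\,\mu\big[|\varphi_{\Lambda,F}|\big]-\eta\qquad\text{for all }F\in\mathcal C .$$

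The class $\mathcal C$ is invariant under $F\mapsto F(\delta\,\cdot)/\delta$. Hence, if $\Lambda$ is a $(\mu,\eta)$-pattern, so is $\delta\Lambda$ for every $\delta>0$.

**Theorem 2.** *There is an absolute constant $C$ with the following property. Suppose that Assumptions 1 and 2 hold, that $k\ge Cd^{33}2^{d/2}$, and that $\mathcal A$ is a first-order algorithm with bound $B_T$. Then Algorithm 1 is well defined, queries only points of $\mathcal K$, and satisfies, for every loss sequence,*

$$\mathcal R_T\le B_T+2^{15}d^8\,GR\log(3T).$$

---

**Algorithm 1** Deterministic learner with $k$ simultaneous function values

**Inputs:** $T,r,R,L,\lambda$ and a first-order algorithm $\mathcal A$. All choices below are made by fixed rules.

**Initialization:** Take an $(R/T)$-net $\mathcal N$ of $R\mathcal B$ with at most $(3T)^d$ points. Set $w_1(u)=1$ for $u\in\mathcal N$.

**for** $t=1,\dots,T$ **do**

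1. Receive $x_t$ from $\mathcal A$ and put $\tilde x_t=(1-1/T)x_t$.
2. Let $\mu_t$ be the law of $(u-x_t)/(2R)$ when $u\in\mathcal N$ has probability proportional to $w_t(u)$.
3. Choose a $(\mu_t,1/T)$-pattern $\Lambda_t\subset(r/T)\mathcal B$ with at most $k$ points.
4. Query the points of $\tilde x_t+\Lambda_t$, with $y_{t,1}=\tilde x_t$, repeating points if necessary.
5. From $a_i=f_t(y_{t,i})-\frac\lambda2\|y_{t,i}-x_t\|^2$, form $\mathcal V_1$ and $\hat f_t$ by (1) and (2). Send any $g_t\in\mathcal V_1$ to $\mathcal A$.
6. Define $F_t(x)=\frac1{2G}\big(\hat f_t(\tilde x_t+x)-\hat f_t(\tilde x_t)-\langle g_t,x\rangle\big)$ and $\varphi_t(u)=\varphi_{\Lambda_t,F_t}\big(\frac{u-x_t}{2R}\big)$.
7. Set $w_{t+1}(u)=w_t(u)\exp(-\gamma\varphi_t(u))$.

**end for**

---

The proof rests on the next lemma, which is proved in the Appendix. The size of the pattern depends on neither $\mu$ nor $\eta$, and this is why $k$ does not depend on $T$.

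**Lemma 6.** *There is an absolute constant $C$ such that, for every finitely supported distribution $\mu$ on $\mathcal B$ and every $\eta>0$, there is a $(\mu,\eta)$-pattern with at most $Cd^{33}2^{d/2}$ points.*

*Proof of Theorem 2.* Step 3 is possible by Lemma 6 and rescaling. The queries lie in $(1-1/T)\mathcal K+(r/T)\mathcal B\subseteq\mathcal K$ and are within distance $2R/T$ of $x_t$.

The function $\tilde f_t=f_t-\frac\lambda2\|\cdot-x_t\|^2$ is convex and $G$-Lipschitz on $\mathcal K$. By Lemma 2, $\mathcal V_1$ is nonempty and $F_t\in\mathcal C$. Let $v_i\in\mathcal V_i$ be a subgradient of $\tilde f_t$ at $y_{t,i}$. For $x^*\in\mathcal K$ and every $i$,

$$\tilde f_t(x^*)\ge\tilde f_t(y_{t,i})+\langle v_i,x^*-y_{t,i}\rangle\ge f_t(x_t)+\langle v_i,x^*-x_t\rangle-\frac{4GR}T .$$

By Lemma 2, $(v_i-g_t)/(2G)$ is a subgradient of $F_t$ at $y_{t,i}-\tilde x_t$. Inequality (3) then gives $\max_i\langle v_i-g_t,x^*-x_t\rangle\ge4GR\,\varphi_t(x^*)$. Since also $f_t(y_{t,i})\le f_t(x_t)+2GR/T$, we obtain

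$$\frac1k\sum_{i}f_t(y_{t,i})-f_t(x^*)\le\langle g_t,x_t-x^*\rangle-\frac\lambda2\|x_t-x^*\|^2-4GR\,\varphi_t(x^*)+\frac{6GR}T .\tag{4}$$

It remains to bound $-\sum_t\varphi_t(x^*)$. We have $|\varphi_t|\le1$ on $R\mathcal B$, so $e^{-\gamma\varphi_t}\le1-\gamma\varphi_t+\gamma^2|\varphi_t|$. Definition 2 yields

$$\sum_{u\in\mathcal N} w_{t+1}(u)\le(1+\gamma/T)\sum_{u\in\mathcal N}w_t(u).$$

Therefore $w_{T+1}(u)\le(3T)^de^\gamma$, which means that $-\sum_t\varphi_t(u)\le\gamma^{-1}d\log(3T)+1$ for all $u\in\mathcal N$. Each $\varphi_t$ is $\frac1{2R}$-Lipschitz, so passing from the nearest net point to $x^*$ adds at most $1/2$. Summing (4) gives

$$\mathcal R_T\le B_T+4GR\,\gamma^{-1}d\log(3T)+12GR,$$

which implies the claim. □

**Corollary 1.** *Let $k^*(d)$ be the least number of simultaneous queries per round with which a deterministic learner can guarantee regret $o(T)$ for convex $1$-Lipschitz losses on $\mathcal B$. Then*

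$$\tfrac13\,2^{d/2}<k^*(d)\le \lceil Cd^{33}\,2^{d/2}\rceil.$$

*The same bounds hold for randomized learners and expected regret against a completely adaptive adversary.*

*Proof.* Combine Theorems 1 and 2 with Lemma 1. □

Algorithm 1 accesses $\mathcal K$ only through $\mathcal A$. Hence every rate in Lemma 1 carries over, with the additive term of Theorem 2 and the same number of linear optimizations. In particular, this holds for the rates $O(T^{2/3})$ and $O(\sqrt T)$ on strongly convex sets, which [8] obtains with two random points against an oblivious adversary.

**Remark 3.** If $T\ge d\log(3T)$, one may replace $\gamma$ in Step 7 by $\gamma'=\sqrt{d\log(3T)/T}$. The total weight then grows by a factor of at most $1+\gamma'/T+\gamma'^2$ per round. The additive term becomes $8GR\sqrt{dT\log(3T)}+12GR$, which is better for moderate horizons.

### B. How the patterns are obtained

Suppose first that $F$ is known, and sample $2^{d/2}\mathrm{poly}(d)$ points from a slight enlargement of a sublevel set $\Omega$ of $F$. The values at these points give upper bounds on $F$ at their weighted averages. Lemma 7 shows that the averages available at this sample size fill at least a $2^{-d/2}$ fraction of $\Omega$. Given a direction $x$, the same sample size is then large enough to contain a point $y$ just outside $\Omega$ whose ray $y-sx$ meets these averages. Such a point certifies a positive slope in the direction $x$. The two requirements balance at $2^{d/2}$.

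The learner, however, must choose the pattern before seeing $F$. Lemma 8 uses a fixed-point theorem to produce one body and one continuous query plan that work on average for every $F$. Lemma 9 converts this statement about convex functions into an inequality between measures. That inequality survives random sampling, uniformly in $F$.

## V. NUMERICAL EXAMPLES

We report no experiments, since Algorithm 1 is not meant to be implemented. The lower bound is explicit, and the table gives its values, rounded down, on a Euclidean ball of dimension $d=400$. This is the number of matrix entries in the experiment of [8].

| $k$ | $2$ | $401$ | $10^6$ | $10^{12}$ | $10^{30}$ | $10^{50}$ |
|---|---|---|---|---|---|---|
| $c_{400,k}$ | 0.98 | 0.93 | 0.85 | 0.73 | 0.40 | 0.11 |

With $401$ points, finite differences give regret $O(\sqrt T)$ for uniformly smooth losses. Without smoothness, no deterministic use of $401$ simultaneous points improves the trivial guarantee $LRT$ by more than seven percent.

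## VI. CONCLUSION

For nonsmooth Lipschitz losses, a deterministic learner needs $2^{d/2}$ simultaneous function values per round, up to a polynomial factor, to achieve sublinear regret. Below this threshold, strong convexity of the set or of the losses does not prevent linear regret. Above it, the bounds of deterministic first-order methods hold up to an additive $\mathrm{poly}(d)\log T$. We have not optimized the polynomial factors, and we do not know whether $c_{d,k}$ is the asymptotically exact regret per round when $k$ is exponential in $d$ but below the threshold. Our results assume exact values, and the lower bound does not cover learners that adapt their queries within a round.

## APPENDIX

We prove Lemma 6. Since $\varphi_{\Lambda,F}(0)=0$, we may assume that $\mu(\{0\})=0$. Fix $\eta\in(0,1]$. As $\eta$ is arbitrary, it suffices to find a $(\mu,9\eta)$-pattern. Throughout, let

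$$\theta=1-\frac1d,\qquad\kappa=\frac1{4d^2},\qquad\varepsilon=\frac{\kappa^2}{128d^3}=2\gamma,\qquad m=33d^2\,2^{d/2}.$$

### A. The volume of a set of averages

Sets of means of bounded densities are studied in [16] under the name metronoids. The proof below follows the symmetrization method used for centroid bodies, as in [6].

**Lemma 7.** *Let $\Omega$ be a convex body, and let $\mathcal M$ be the set of means of probability measures $p\le5d\,2^{d/2}\,U_\Omega$. Then $\mathrm{vol}(\mathcal M)\ge2^{-d/2}\,\mathrm{vol}(\Omega)$.*

*Proof.* Rescale so that $\mathrm{vol}(\Omega)=\mathrm{vol}(\mathcal B)$, and put $b=5d\,2^{d/2}/\mathrm{vol}(\mathcal B)$. For a convex body $\mathcal X$, let $\mathcal M(\mathcal X)$ be the set of means of probability densities that are bounded by $b$ and supported in $\mathcal X$. This set is compact and convex, and it increases with $\mathcal X$.

Let $\mathcal X'$ be the Steiner symmetral of $\mathcal X$ along the last coordinate, and let $c(u)$ be the midpoint of the chord of $\mathcal X$ over $u\in\mathbb R^{d-1}$. Both maps $(u,s)\mapsto(u,c(u)\pm s)$ are volume-preserving bijections from $\mathcal X'$ to $\mathcal X$. Thus, if $(u_0,s_0)\in\mathcal M(\mathcal X')$, then $(u_0,c_0\pm s_0)\in\mathcal M(\mathcal X)$ for some $c_0$. It follows that $\mathcal M(\mathcal X')$ lies in the Steiner symmetral of $\mathcal M(\mathcal X)$, so symmetrization does not increase the volume of $\mathcal M(\cdot)$. By Lemma 3(3),

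$$\mathrm{vol}\,\mathcal M(\Omega)\ge\mathrm{vol}\,\mathcal M(\rho\mathcal B)\qquad\text{for all }\rho<1 .$$

For a unit vector $e$, the cap $\{\zeta\in\rho\mathcal B:\langle\zeta,e\rangle\ge\rho/\sqrt2\}$ contains a cone with base radius $\rho/\sqrt2$ and height $\rho(1-1/\sqrt2)$. The unit ball of $\mathbb R^{d-1}$ has volume at least $\mathrm{vol}(\mathcal B)/2$, so the cap has volume at least

$$\rho^d\,\frac{\sqrt2-1}{2d}\,2^{-d/2}\,\mathrm{vol}(\mathcal B).$$

This exceeds $1/b$ when $\rho$ is close to $1$. The centroid of the cap, which is $se$ for some $s\ge\rho/\sqrt2$, then belongs to $\mathcal M(\rho\mathcal B)$. By convexity, $\mathcal M(\rho\mathcal B)\supseteq(\rho/\sqrt2)\mathcal B$. Letting $\rho\to1$ completes the proof. □

### B. One plan for all losses

Let $\Omega\subseteq\mathcal B$ be a convex body with $0\in\Omega$ and centroid $z$. Let $|x|_\Omega=\inf\{s>0:x\in s(\Omega-z)\}$, and define

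$$\Omega^+=\Omega+\frac{\Omega-z}d,\qquad N_\Omega=\sum_x\mu(x)|x|_\Omega,\qquad\omega(x)=\frac{\mu(x)|x|_\Omega}{N_\Omega},\qquad x^\circ=\frac x{|x|_\Omega}.$$

Then $\Omega^+\subseteq2\mathcal B$ and $\mathrm{vol}(\Omega^+)\le e\,\mathrm{vol}(\Omega)$. For every positively homogeneous function $\chi$,

$$\mu[\chi]=N_\Omega\,\mathbb E_{x\sim\omega}\,\chi(x^\circ).\tag{5}$$

Let $\mathcal P$ be the set of laws of random vectors $(X,S,Y,Z)$ with values in $\operatorname{supp}\mu\times[\frac1{2d},2d]\times2\mathcal B\times\mathcal B$. Write $\xi=(X,S,Y)$ and $W=Y-SX^\circ$.

**Definition 3.** *A law $\pi\in\mathcal P$ is a plan for $\Omega$ if:*

- *(P1) $X\sim\omega$, and $\mathrm{law}(Y\mid X=x)\le m\,U_{\Omega^+}$ for every $x\in\operatorname{supp}\mu$;*
- *(P2) $\mathrm{law}(Z\mid\xi)\le m\,U_\Omega$ almost surely;*
- *(P3) $W=\theta\,\mathbb E[Z\mid\xi]+\varepsilon z$ almost surely.*

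For $\pi\in\mathcal P$ and a continuous function $F$, set

$$J(\Omega,\pi,F)=\mathbb E_\pi\Big[\frac{(1-\kappa)F(Y)-\theta F(Z)}S\Big]-\kappa\,U_\Omega[F].$$

An exploration law defined through a fixed point, and combined with exponential weights, also appears in the kernel method of [5]. Here we use the theorem of Kakutani, Fan and Glicksberg [11]: a correspondence from a nonempty compact convex subset of a locally convex Hausdorff space to itself has a fixed point if it has a closed graph and nonempty convex values.

**Lemma 8.** *There are a body $\Omega$ as above and a plan $\pi$ for $\Omega$ such that $J(\Omega,\pi,F)\ge-3\eta/N_\Omega$ for all $F\in\mathcal C$.*

*Proof.* For $F\in\mathcal C$, put $H=F+\eta\|\cdot\|^2$ and $\Omega_F=\{H\le\eta\}$. Then $\frac\eta2\mathcal B\subseteq\Omega_F\subseteq\mathcal B$.

*Step 1: a plan for a given $F$.* Write $\Omega=\Omega_F$. Let $W'$ be uniform on the set $\mathcal M$ of Lemma 7. Given $W'$, draw $Z$ from a measure $p\le5d\,2^{d/2}U_\Omega$ with mean $W'$. This measure can be chosen measurably, since a continuous surjection between compact metric spaces has a Borel right inverse. Put $W=\theta W'+\varepsilon z$. This point lies in $\Omega$ because $0\in\Omega$ and $\theta+\varepsilon\le1$.

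Independently, draw $X\sim\omega$ and a uniform $S_1\in[\frac1{2d},\frac1d]$. Set

$$S_0=\max\{s\ge0:W+sX^\circ\in\Omega\},\qquad S=S_0+S_1,\qquad Y=W+SX^\circ .$$

By Lemma 3(1), every chord of $\Omega$ parallel to $X^\circ$ has length at most $d+1$ in units of $X^\circ$. Hence $S\le d+1+1/d\le2d$. Moreover $Y\in\Omega^+\setminus\Omega$. Conditions (P2) and (P3) hold by construction.

By Lemma 7 and $\theta^{-d}\le4$, the density of $W$ is at most $4\cdot2^{d/2}/\mathrm{vol}(\Omega)$. Given $X$, the passage from $W$ to $Y$ spreads the mass of each chord uniformly over a segment of length $1/(2d)$ on the same line. The conditional density of $Y$ is therefore at most

$$\frac{8d(d+1)\,2^{d/2}}{\mathrm{vol}(\Omega)}\le\frac m{\mathrm{vol}(\Omega^+)},$$

which proves (P1).

Since $H(Y)\ge\eta$ and $H\le\eta$ on $\Omega$, we have

$$J(\Omega,\pi,H)\ge\frac{(1/d-\kappa)\eta}{2d}-\kappa\eta\ge0 .$$

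Jensen's inequality gives $\|W\|^2\le\theta\,\mathbb E[\|Z\|^2\mid\xi]+\varepsilon\|z\|^2$ and $U_\Omega[\|\cdot\|^2]\ge\|z\|^2$. Using $2d\varepsilon\le\kappa$ and (5), we get

$$J(\Omega,\pi,\|\cdot\|^2)\le\mathbb E\Big[\frac{\|Y\|^2-\|W\|^2}S\Big]=\mathbb E\langle Y+W,X^\circ\rangle\le3\,\mathbb E\|X^\circ\|\le\frac3{N_\Omega}.$$

By linearity in the last argument,

$$J(\Omega_F,\pi,F)\ge-3\eta/N_{\Omega_F}.\tag{6}$$

*Step 2: the fixed point.* Give $\mathcal P$ the weak topology and $\mathcal C$ the topology of locally uniform convergence. Both sets are compact and convex.

If $|F-F'|\le s\eta$ on $\mathcal B$ with $s<1$, convexity gives $(1-s)\Omega_F\subseteq\Omega_{F'}$, and the same holds with $F$ and $F'$ exchanged. Thus $\Omega_F$ depends continuously on $F$. So do $z$, $|\cdot|_\Omega$, $N_\Omega$ and $\omega$, as well as $U_\Omega$ and $U_{\Omega^+}$ in total variation. In particular, $J(\Omega_F,\pi,F')$ is jointly continuous in $(F,\pi,F')$.

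Let $\Pi(F)$ be the set of plans for $\Omega_F$ that satisfy (6). It is nonempty by Step 1. Besides $X\sim\omega$, conditions (P1)–(P3) say that, for all continuous $\chi\ge0$,

$$\mathbb E[\chi(Y)1_{X=x}]\le m\,\omega(x)\,U_{\Omega^+}[\chi],\qquad\mathbb E\chi(\xi,Z)\le m\,\mathbb E\,U_\Omega[\chi(\xi,\cdot)],$$

$$\mathbb E\big[\chi(\xi)(Y-SX^\circ-\theta Z-\varepsilon z)\big]=0 .$$

These conditions are linear in $\pi$ and are preserved under limits in $(F,\pi)$. Hence $\Pi$ has convex values and a closed graph. The correspondence

$$(\pi,F)\mapsto\Pi(F)\times\operatorname*{argmin}_{F'\in\mathcal C}J(\Omega_F,\pi,F')$$

therefore has a fixed point $(\pi,F)$. At this point, $\pi$ is a plan for $\Omega_F$, and $J(\Omega_F,\pi,F')\ge J(\Omega_F,\pi,F)\ge-3\eta/N_{\Omega_F}$ for all $F'\in\mathcal C$. □

### C. From convex functions to measures

The next lemma is a variant of Strassen's theorem [25] and of its barycentric form in [12]. A sub-Markov kernel $P$ assigns to each point $\zeta$ a measure $P_\zeta$ of mass at most one. We write $\sigma P=\int P_\zeta\,d\sigma(\zeta)$.

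**Lemma 9.** *Let $\sigma,\tau$ be finite measures on $2\mathcal B$ with $\sigma[F]\le\tau[F]+\Delta$ for all $F\in\mathcal C$. Then there is a sub-Markov kernel $P$ on $2\mathcal B$ such that*

$$\sigma P\le\tau\qquad\text{and}\qquad\int\|\zeta-\bar P_\zeta\|\,d\sigma(\zeta)\le\Delta .$$

*Proof.* Identify $P$ with the measure $\sigma(d\zeta)P_\zeta(d\zeta')$. These are exactly the measures on $2\mathcal B\times2\mathcal B$ whose first marginal is at most $\sigma$, and they form a weakly compact convex set. The cost $c(P)=\int\|\zeta-\bar P_\zeta\|\,d\sigma$ is the supremum of $\int\langle\chi(\zeta),\zeta-\bar P_\zeta\rangle\,d\sigma$ over continuous $\chi:2\mathcal B\to\mathcal B$. It is therefore convex and lower semicontinuous. By the minimax theorem [24], with $\psi$ ranging over nonnegative continuous functions,

$$\min_P\sup_{\psi}\big(c(P)+\sigma P[\psi]-\tau[\psi]\big)=\sup_\psi\min_P\big(c(P)+\sigma P[\psi]-\tau[\psi]\big).\tag{7}$$

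Given $\psi$, define $F_\psi(\zeta)=\inf_p\big(p[\psi]+\|\zeta-\bar p\|\big)$, where $p$ ranges over measures on $2\mathcal B$ of mass at most one. This function is convex, $1$-Lipschitz and nonnegative. Taking $p=0$ shows that $F_\psi(0)=0$, and taking a point mass shows that $F_\psi\le\psi$ on $2\mathcal B$.

Choosing near-minimizers $p$ that are constant on the cells of a fine partition shows that the inner minimum on the right of (7) is at most

$$\sigma[F_\psi]-\tau[\psi]\le\sigma[F_\psi]-\tau[F_\psi]\le\Delta .$$

A minimizer $P$ on the left of (7) must then satisfy $\sigma P\le\tau$, since otherwise the supremum is infinite. Taking $\psi=0$ gives $c(P)\le\Delta$. □

### D. Proof of Lemma 6

Fix $\Omega$ and $\pi$ from Lemma 8, and let $\Delta=3\eta/N_\Omega$. We replace the plan by a weighted random sample, in the manner of the soft-covering arguments of information theory [7].

*Step 1: the measures to be sampled.* Define measures $\alpha$ and $\beta$ by

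$$\alpha[\chi]=\mathbb E[\chi(Y)/S],\qquad\beta[\chi]=\theta\,\mathbb E[\chi(Z)/S].$$

By Lemma 8, we may apply Lemma 9 with $\sigma=\beta+\kappa U_\Omega$ and $\tau=(1-\kappa)\alpha$. Let $P$ be the resulting kernel, and put $\mathrm{err}(p)=\int\|\zeta-\bar P_\zeta\|\,dp$. Then $\|\overline{pP}-\bar p\|\le\mathrm{err}(p)$ for every $p$. Also $U_\Omega P\le\alpha/\kappa$ and $\mathrm{err}(U_\Omega)\le\Delta/\kappa$.

Let $p_\xi=\theta\,\mathrm{law}(Z\mid\xi)$ and $q_\xi=p_\xi P$. Then $|q_\xi|\le\theta$ and $W=\bar p_\xi+\varepsilon z$. By (P2), $q_\xi=\varrho_\xi\,\alpha$ for a jointly measurable density $0\le\varrho_\xi\le m/\kappa$. Since $\mathbb E[p_\xi/S]=\beta$,

$$\mathbb E[\varrho_\xi(y)/S]\le1-\kappa\ \text{ for all }y,\qquad\mathbb E[\mathrm{err}(p_\xi)/S]\le\Delta .\tag{8}$$

Here $\varrho_\xi$ has been set to zero on an $\alpha$-null set of points $y$.

We need $2d$ further measures to correct sampling errors. Let $\Sigma$ be the covariance of $U_\Omega$, and define the norm $\|x\|_\diamond=2(d+1)\|\Sigma^{-1/2}x\|_1$. Its unit ball is the cross-polytope with vertices $\pm b_l$, where $b_l=\Sigma^{1/2}e_l/(2(d+1))$. Lemma 3(2) and $0\in\Omega$ give

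$$\|x\|_\diamond\le4d^3\ \text{ on }\Omega-z,\qquad\|y\|_\diamond\le10d^3\ \text{ on }\Omega^+.\tag{9}$$

For $l=1,\dots,d$, let $p_{\pm l}$ have density $\frac12\big(1\pm\frac{\langle e_l,\Sigma^{-1/2}(\zeta-z)\rangle}{d+1}\big)$ with respect to $U_\Omega$. Then $0\le p_{\pm l}\le U_\Omega$, $|p_{\pm l}|=1/2$, and $\bar p_{\pm l}=z/2\pm b_l$. The measures $q_{\pm l}=p_{\pm l}P$ have density at most $1/\kappa$ with respect to $\alpha$, and $\mathrm{err}(p_{\pm l})\le\Delta/\kappa$.

*Step 2: the sample.* Let $\nu=\frac12(\mathrm{law}(Y)+U_{\Omega^+})$, and let $h\le2$ be the density of $\mathrm{law}(Y)$ with respect to $\nu$. The density of $\alpha$ is $a(y)=h(y)\,\mathbb E[1/S\mid Y=y]$, so $h/(2d)\le a\le4d$. Draw $y_1,\dots,y_n$ independently from $\nu$, where $n=\lceil C_0d^{33}2^{d/2}\rceil$, and set

$$\Lambda=\{0,\ z/2,\ y_1,\dots,y_n\}.$$

Define empirical versions of a measure $q=\varrho\,\alpha$ and of the law of $\xi$ by

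$$\hat q=\frac1n\sum_j\varrho(y_j)a(y_j)\,\delta_{y_j},\qquad\hat\pi[\chi]=\frac1n\sum_ih(y_i)\,\mathbb E[\chi(\xi)\mid Y=y_i].$$

Both are unbiased. Say that $q$ is *reproduced* if $|\hat q|\le|q|+\varepsilon$ and $\|\bar{\hat q}-\bar q\|_\diamond\le\varepsilon$. Say that $\xi=(x,s,y)$ is *good* if $q_\xi$ is reproduced and $\hat\pi(X=x)\le(1+\varepsilon)\omega(x)$. We claim that the following events hold together with positive probability.

- (E1) All $q_{\pm l}$ are reproduced, and $1-\varepsilon\le|\hat\pi|\le1+\varepsilon$.
- (E2) For every $i$ with $h(y_i)>0$, the law of $\xi$ given $Y=y_i$ assigns mass at least $1-\varepsilon$ to good triples.
- (E3) For every $j$, $\hat\pi[\varrho_\xi(y_j)/S]\le1-\kappa+\varepsilon$.
- (E4) $\hat\pi[\mathrm{err}(p_\xi)/S]\le2\Delta$.

Let $D=2^{13}d^8$, and consider a function $\chi$ on $\Omega^+$ with $|\chi|\le D\,2^{d/2}$ and $\nu[|\chi|]\le D$. By Bernstein's inequality, its sample average differs from $\nu[\chi]$ by more than $\varepsilon/(2d)$ with probability at most

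$$2\exp\Big(-\frac{n\varepsilon^2}{16d^2D^2\,2^{d/2}}\Big)\le2\exp(-2^{-52}C_0d)\le\delta_0:=\frac\varepsilon{100dn},$$

provided that the absolute constant $C_0$ is large enough. Changing one sample point changes the average by at most $2D\,2^{d/2}/n\le\varepsilon/(2d)$. Hence, even conditionally on one sample point, on which $\chi$ may depend, the deviation exceeds $\varepsilon/d$ with probability at most $\delta_0$.

By (P1), (8) and (9), this estimate applies to each of the following functions:

- $\varrho a$, and its products with the $d$ coordinates in the basis $b_1,\dots,b_d$, where $\varrho$ is the density of some $q_\xi$ or $q_{\pm l}$;
- $h$, and $y\mapsto h(y)\,\mathbb P(X=x\mid Y=y)/\omega(x)$, which is at most $2m$ and has mean one;
- $y\mapsto h(y)\,\mathbb E[\varrho_\xi(y')/S\mid Y=y]$ for a fixed $y'$, which has mean at most $1-\kappa$.

Thus (E1) fails with probability at most $(2d(d+1)+1)\delta_0$. Conditioning on each $y_j$ shows that (E3) fails with probability at most $n\delta_0$. Conditionally on $y_i$, any fixed triple fails to be good with probability at most $(d+2)\delta_0$. Fubini's theorem, Markov's inequality and a union bound then show that (E2) fails with probability at most $n(d+2)\delta_0/\varepsilon$. These three bounds sum to less than $1/10$. By (8) and Markov's inequality, (E4) fails with probability at most $1/2$. This proves the claim.

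Fix a sample satisfying (E1)–(E4). None of these events involves $F$.

*Step 3: pointwise bounds.* Let $F\in\mathcal C$ be arbitrary, write $\varphi=\varphi_{\Lambda,F}$, and put

$$A=\frac1n\sum_ja(y_j)F(y_j),\qquad\Gamma=\frac{A+\Delta}\kappa .$$

Since $F(0)=0$, Jensen's inequality $F(\bar q)\le q[F]$ holds for every measure $q$ of mass at most one.

Consider the points $v_{\pm l}=\bar p_{\pm l}+(\bar{\hat q}_{\pm l}-\bar q_{\pm l})$. Each is within Euclidean distance $\Delta/\kappa$ of $\bar{\hat q}_{\pm l}$, so

$$F(v_{\pm l})\le\hat q_{\pm l}[F]+\Delta/\kappa\le\Gamma .$$

Each is also within $\varepsilon$ of $z/2\pm b_l$ in the norm $\|\cdot\|_\diamond$. Comparing support functions shows that their convex hull contains the $\|\cdot\|_\diamond$-ball of radius $1-\varepsilon$ around $z/2$. Therefore

$$F(x)\le\Gamma\qquad\text{whenever }\|x-z/2\|_\diamond\le1/2 .\tag{10}$$

Take $y=z/2$ and $s=1/(8d^3)$ in the definition of $\varphi$. By (9), (10) and $F\ge0$,

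$$\varphi(x^\circ)\ge-8d^3\,\Gamma\qquad\text{for all }x\in\operatorname{supp}\mu .\tag{11}$$

Now let $\xi$ be good, with $Y$ a sample point. The point $W$ is within Euclidean distance $\mathrm{err}(p_\xi)$ of

$$\bar q_\xi+\varepsilon z=\bar{\hat q}_\xi+2\varepsilon\Big(\frac z2+\frac{\bar q_\xi-\bar{\hat q}_\xi}{2\varepsilon}\Big).$$

The point in parentheses satisfies the condition in (10), and $|\hat q_\xi|+2\varepsilon\le\theta+3\varepsilon\le1$. Jensen's inequality gives $F(W)\le\hat q_\xi[F]+2\varepsilon\Gamma+\mathrm{err}(p_\xi)$. Since $Y\in\Lambda$ and $W=Y-SX^\circ$,

$$\varphi(X^\circ)\ge\frac{F(Y)-\hat q_\xi[F]-2\varepsilon\Gamma-\mathrm{err}(p_\xi)}S .\tag{12}$$

*Step 4: averaging.* Let $1_{\rm g}$ be the indicator of good triples. By (E2) and $S\in[\frac1{2d},2d]$,

$$\hat\pi[1_{\rm g}F(Y)/S]\ge(1-4d^2\varepsilon)A .$$

By (E3),

$$\hat\pi\big[\hat q_\xi[F]/S\big]=\frac1n\sum_ja(y_j)F(y_j)\,\hat\pi[\varrho_\xi(y_j)/S]\le(1-\kappa+\varepsilon)A .$$

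Integrate (12) over the good triples. Using (E4), $|\hat\pi|\le2$ and $5d^2\varepsilon\le\kappa/2$, we obtain

$$\hat\pi[1_{\rm g}\,\varphi(X^\circ)]\ge\frac\kappa2A-8d\varepsilon\Gamma-2\Delta .\tag{13}$$

The restriction of $\hat\pi$ to good triples has mass at least $1-2\varepsilon$, and its $X$-marginal is at most $(1+\varepsilon)\omega$. By (11), the function $\varphi(x^\circ)+8d^3\Gamma$ is nonnegative. With $I=\mathbb E_{x\sim\omega}\,\varphi(x^\circ)$, it follows that

$$(1+\varepsilon)(I+8d^3\Gamma)\ge\hat\pi[1_{\rm g}\,\varphi(X^\circ)]+(1-2\varepsilon)\,8d^3\Gamma .$$

Insert (13), and use $A=\kappa\Gamma-\Delta$ and $\kappa^2=128d^3\varepsilon$. This gives

$$(1+\varepsilon)I\ge(64d^3-8d-24d^3)\,\varepsilon\Gamma-3\Delta\ge32d^3\varepsilon\Gamma-3\Delta ,$$

and hence $I\ge16d^3\varepsilon\Gamma-3\Delta$.

On the other hand, (11) implies $\mathbb E_\omega|\varphi(x^\circ)|\le I+16d^3\Gamma$. Eliminating $\Gamma$ gives $(1+\varepsilon)I\ge\varepsilon\,\mathbb E_\omega|\varphi(x^\circ)|-3\Delta$, so

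$$I\ge\gamma\,\mathbb E_\omega|\varphi(x^\circ)|-3\Delta .$$

Multiplying by $N_\Omega$ and applying (5), we conclude that $\mu[\varphi]\ge\gamma\,\mu[|\varphi|]-9\eta$ for every $F\in\mathcal C$. Thus $\Lambda$ is a $(\mu,9\eta)$-pattern with at most $n+2\le Cd^{33}2^{d/2}$ points. □
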